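# Optimal Labellings of Graphons and Transferability of Graph Neural Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Differential Equations (GNDEs) on graphs sampled from a $\{0,1\}$-valued graphon converge at a polynomial rate when the boundary of the support has box-counting dimension below two. This hypothesis depends on how the nodes are labelled, while the graph limit does not. We ask what the best labelling achieves. Every $\{0,1\}$-valued limit of a hereditary graph family has a convergent labelling if and only if the family has bounded VC dimension. Convergence can be made uniform if and only if an Erdős–Hajnal-type property holds, and the error then decays like a power of $1/\log n$ or faster. The logarithm cannot be removed. We construct a graphon in which every rectangle contains a homogeneous rectangle of proportional size, yet every labelling has a boundary of dimension two. For a single excluded twin-free bipartite pattern, a rate exists exactly when the pattern is a forest. Finally, we determine the optimal dimension, $2-1/\gamma$, for block models on bounded-degree graphs of maximum density $\gamma$.

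## 1 Introduction

A GNDE (Poli et al., 2019) evolves node features along a vector field given by a graph neural network. Its weights can be used on graphs of any size. The paper *Graphon Neural Differential Equations and Transferabilty of Graph Neural Differential Equations*, cited below as [S], justifies this by comparison with a limit equation on a graphon. For unweighted graphs it uses a sampling rule called Model II, which joins two nodes whenever their grid cell meets the support of the graphon. If the boundary of the support has upper box-counting dimension $b<2$, the error on $n$ nodes is $O(n^{-(1-b/2)+\epsilon})$. Whether this condition is necessary is left open there.

The number $b$ is not a property of the graph limit. Two disjoint cliques have $b=1$ when each occupies an interval. If one of them occupies a Cantor set of positive measure, then $b=2$ and Model II returns the complete graph for every $n$. This suggests a question: *for which graph families can the nodes be labelled so that Model II transfers GNDEs, and at what rate?*

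We answer it for hereditary families. Bounded VC dimension characterizes convergence. The presence of large empty rectangles characterizes uniform convergence. Neither condition gives a polynomial rate. For graphons that exclude one twin-free bipartite pattern, the outcome is as follows.

| Excluded pattern | Worst-case error under the best labelling |
|---|---|
| contains a cycle | tends to $0$, arbitrarily slowly |
| a forest | $O((\log n)^{-c})$ |
| a forest with an induced $4P_4$ | also $\Omega((\log n)^{-3})$ |
| a matching | $O(n^{-c})$ |

### Related Work

The box-counting hypothesis goes back to Medvedev (2014) and is applied to GNDEs in [S] and Yan et al. (2025); see also Medvedev (2026). These works fix the labelling. Yan et al. (2026) treat random graphs from piecewise Lipschitz graphons. Janson & Olhede (2021) optimize over representations, but for Hölder exponents.

Lovász & Szegedy (2010) proved that a graphon with an excluded pattern is $\{0,1\}$-valued and has $L^1$ step approximations of polynomial size. That does not control Model II, which reacts to an arbitrarily small set of edges in a cell. Theorem 3.3 shows that such a graphon can even be relabelled to be Riemann integrable. The nearest result we know is by Simon (2017): a closed subset of a locally compact second countable group has null boundary if its translates have finite VC dimension. The property is also close to virtual continuity (Vershik et al., 2014).

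Partitions into exactly homogeneous pairs are obtained by repeatedly extracting large homogeneous rectangles (Fox et al., 2012; Simon, 2016; Fox et al., 2024). Theorem 3.4 uses a one-sided form of that iteration. For semialgebraic and distal relations the partitions have polynomial size (Fox et al., 2016; Chernikov & Starchenko, 2018). Theorem 3.5 shows that large homogeneous rectangles alone do not give polynomial size, which to our knowledge is new.

The exponent $2-1/\gamma$ also occurs for sparse universal graphs (Alon & Capalbo, 2007; Alon et al., 2023), and we borrow their idea of covering each edge several times by very sparse subgraphs. Our setting requires arbitrary weights, one ordering for all scales, and a lower bound for quotients that may depend on the graph.

## 2 Notation and Preliminary Concepts

Let $I=[0,1)$ and $[n]=\{1,\dots,n\}$. We write $|\cdot|$ for Lebesgue measure and $\#$ for cardinality. A *graphon* always means a symmetric Borel function $W:I^2\to\{0,1\}$. Its support is $W^+=\{W=1\}$, and $\partial W^+$ is the boundary relative to $I^2$.

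The *cells* of the $n$-grid are the products of the intervals $[\frac{i-1}n,\frac in)$. If $\mathcal N_n(W)$ cells meet $\partial W^+$, the upper box-counting dimension of the boundary is
$$b(W)=\limsup_{n\to\infty}\frac{\log \mathcal N_n(W)}{\log n}.$$

A *rectangle* is a product of two measurable sets. It is *empty* if $W=0$ almost everywhere on it, *pure* if $W$ is almost everywhere constant on it, and *mixed* otherwise. Its *density* is the mean of $W$ over it.

### 2.1 Graphon Neural Differential Equations and Model II

Let $T_Wx(u)=\int_I W(u,v)x(v)\,dv$. Following [S], consider
$$\partial_tX=\Phi(W;X;h(t)),\qquad X(0)=G\in L^\infty(I;\mathbb R^F),\qquad 0\le t\le T, \tag{1}$$
where $\Phi$ is a composition of $L$ layers of the form
$$X_{\ell,f}=\rho\Big(\sum_{g\in[F]}\sum_{k=0}^{K-1}h^{fg}_{\ell,k}(t)\,T_W^kX_{\ell-1,g}\Big).$$
A *network* consists of $F,L,K,T,\rho,h$, subject to two assumptions.

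- **AS0.** Each filter coefficient is Lipschitz in $t$.
- **AS1.** The activation $\rho$ is $1$-Lipschitz and $\rho(0)=0$.

Equation (1) then has a unique solution [S, Theorem 3.1].

In **Model II**, $W_n$ equals $1$ on each cell that meets $W^+$ and $0$ elsewhere, and $G_n$ averages $G$ over each grid interval. The solution $X_n$ of (1) with data $(W_n,G_n)$ is the step-function form of the GNDE on $n$ nodes. Put
$$e_n(W)=\|W_n-W\|_{L^1},\qquad \mathcal E_{n,p}=\sup_{t\le T}\|X(t)-X_n(t)\|_{L^p}.$$
The error studied in [S] is $\mathcal E_{n,2}$. For lower bounds we use one fixed equation, the *probe*:
$$\partial_tX=\mathrm{ReLU}(T_WX),\qquad G\equiv1,\qquad T=1.$$

### 2.2 Hereditary Families and Patterns

A family $\mathcal C$ of finite graphs is *hereditary* if it is closed under induced subgraphs. A graphon is a *limit* of $\mathcal C$ if the graph it induces on any number of independent uniform points lies in $\mathcal C$ almost surely. This agrees with the usual notion of limit (Janson, 2016).

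A *pattern* $H$ is a finite $0/1$ matrix, also viewed as a bipartite graph. It is *twin-free* if its rows are distinct and its columns are distinct. It *occurs* in a graph if it is the adjacency matrix between two disjoint lists of distinct vertices. A family has *bounded VC dimension* if some pattern occurs in none of its graphs.

A graphon is *$H$-free* if the tuples with $W(u_i,v_j)=H_{ij}$ for all $i,j$ form a null set. These graphons are the limits of the family of graphs in which $H$ does not occur. The pattern $4P_4$ is block diagonal with four blocks $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$.

Let $\Gamma$ be a finite or countable simple graph with vertex masses $m_x>0$ of sum one. Its *block graphon* assigns disjoint intervals $J_x$ of lengths $m_x$ to the vertices, and equals $1$ exactly on the sets $J_x\times J_y$ with $xy\in E(\Gamma)$.

## 3 Optimal Labellings for Graphon Neural Differential Equations

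We first reduce the dynamics to the quantity $e_n$.

**Proposition 3.1** (proof in A.1). *For $p\in\{1,2\}$,*
$$\mathcal E_{n,p}\le C\big(\|G-G_n\|_{L^p}+e_n(W)^{1/p}\big), \tag{2}$$
*where $C$ depends only on the network and $\|G\|_\infty$. For the probe, $\mathcal E_{n,2}\ge\mathcal E_{n,1}\ge e_n(W)$. If $W$ is not constant, then*
$$2-b(W)=\liminf_{n\to\infty}\frac{-\log\big(e_n(W)+e_n(1-W)\big)}{\log n}. \tag{3}$$

So in a fixed labelling, $b<2$ is necessary and sufficient for polynomial convergence of the probe on both the graphon and its complement.

### 3.1 Labellings and Partitions

A *labelling* of $W$ is a graphon $W'$ with $W'(u,v)=W(\phi(u),\phi(v))$ almost everywhere, where $\phi$ preserves measure and is invertible modulo null sets. Features are relabelled as $G'=G\circ\phi$. The *intrinsic dimension* of $W$ is
$$b^*(W)=\inf\{b(W'):W'\text{ is a labelling of }W\}.$$

For a finite measurable partition $P$ of $I$, consider the union of the mixed rectangles $A\times B$ with $A,B\in P$. Let $\operatorname{mix}(W,P)$ be its measure, and let $\operatorname{exc}(W,P)$ be the measure of its intersection with $\{W=0\}$. Write $\operatorname{mix}_n(W)$ and $\operatorname{exc}_n(W)$ for the infima over partitions with at most $n$ parts.

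**Proposition 3.2** (proof in A.2). *Every labelling satisfies*
$$e_n(W')\ge\operatorname{exc}_n(W),\qquad n^{-2}\mathcal N_n(W')\ge\operatorname{mix}_n(W)\ge\operatorname{exc}_n(W). \tag{4}$$
*Moreover, $b^*(W)<2$ if and only if $\operatorname{mix}_n(W)=O(n^{-c})$ for some $c>0$.*

A lower bound on $\operatorname{exc}_n$ therefore bounds the probe error even if the labelling is chosen afresh for each $n$. Our upper bounds use one labelling for all $n$.

### 3.2 Problem Formulation

We address three questions.

(A) **Convergence.** When does every limit of a family have a labelling under which Model II converges?

(B) **Rates.** When is the convergence uniform over the family, and how fast is it?

(C) **Dimension.** Which values does $b^*$ take?

**Theorem 3.3** (proof in A.3). *For a hereditary family $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ has bounded VC dimension.*
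2. *Every limit of $\mathcal C$ has a labelling whose support has a null boundary.*
3. *Every limit of $\mathcal C$ has a labelling in which $\mathcal E_{n,2}\to0$ for all networks and all bounded features.*

Say that $\mathcal C$ has the *empty rectangle property* if, for some $\delta>0$ and every limit of $\mathcal C$, each rectangle $R$ of density at most $\delta$ contains an empty rectangle of measure at least $\delta|R|$. This is a one-sided, measurable form of the bipartite strong Erdős–Hajnal property.

**Theorem 3.4** (proof in A.4). *For a hereditary family $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ has the empty rectangle property.*
2. *For every limit $W$ and every bounded $G$, there is a labelling in which all networks satisfy*
$$\mathcal E_{n,2}\le C(\log n)^{-c}\qquad(n\ge2). \tag{5}$$
*Here $C,c>0$ depend only on $\mathcal C$, the network and $\|G\|_\infty$.*
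3. *For some $n$, every limit has a labelling in which the probe has $\mathcal E_{n,2}\le1/16$.*

No regularity of the features is assumed. The next theorem shows that even the two-sided Erdős–Hajnal property does not bring a graphon within the hypothesis of [S].

**Theorem 3.5** (proof in A.5). *There are $\delta,c>0$ and a graphon $W$ such that every rectangle $R$ contains a pure rectangle of measure at least $\delta|R|$, and yet*
$$\operatorname{exc}_n(W)\ge c(\log n)^{-3}\qquad(n\ge2). \tag{6}$$
*In particular, $b^*(W)=2$.*

For a single excluded pattern, the criterion of Theorem 3.4 becomes explicit.

**Theorem 3.6** (proof in A.6). *Let $H$ be a twin-free pattern.*

1. *If $H$ contains a cycle and $r_n\to0$, some $H$-free graphon has $\operatorname{exc}_n\ge r_n$ for all large $n$.*
2. *If $H$ is a forest, the $H$-free graphons have labellings satisfying (5).*
3. *If $H$ contains $4P_4$ as a submatrix, some $H$-free graphon satisfies (6).*
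4. *If $H$ is an identity matrix, part 2 holds with $Cn^{-c}$ in place of $C(\log n)^{-c}$.*

Finally, the *maximum density* of a graph is the supremum of $\#E/\#V$ over its finite subgraphs.

**Theorem 3.7** (proof in A.7). *Let $\gamma\ge1$ be real and let $\Delta\ge2\gamma$ be an integer. If $\Gamma$ has maximum degree at most $\Delta$ and maximum density at most $\gamma$, then each of its block graphons satisfies*
$$b^*\le 2-1/\gamma.$$
*Equality holds for a block graphon of some such $\Gamma$ of girth at least five.*

Thus every value in $[1,2)$ is an intrinsic dimension. Each upper bound on $\mathcal E_{n,2}$ also bounds the transfer error between two graph sizes, by the triangle inequality.

## 4 Examples

**Checkerboards.** The experiments of [S] show slower convergence on finer checkerboards. Listing the odd strips before the even strips turns any checkerboard into a two-block graphon. Then $e_n\le2/n$, whatever the number of strips. The dependence on the number of strips therefore comes from the labelling.

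**Bounded-degree block models.** With $\gamma=\Delta/2$, Theorem 3.7 shows that the largest intrinsic dimension at maximum degree $\Delta\ge2$ is $2-2/\Delta$. For the extremal graphon of A.7, inequalities (2) and (4) show that the best $L^1$ convergence exponent of the probe is exactly $2/\Delta$. A graph without four-cycles has blow-ups of VC dimension at most two, so VC dimension gives no bound below two on $b^*$.

**Lifts of point–line incidences.** The graphon of Theorem 3.5 replaces each point and each line of a planar configuration by a large set of vertices, and each incidence by a random perfect matching. Planar geometry supplies large pure rectangles. However, a partition must treat the matchings at a vertex essentially one at a time. The proof gives a hereditary family of finite graphs in which any two vertex sets contain linear-size subsets that are completely joined or not joined at all, while $\operatorname{mix}\le\epsilon$ can require $2^{\Omega(\epsilon^{-1/2})}$ parts.

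## Conclusion and Future Work

Once the labelling is optimized, convergence, uniform convergence and polynomial convergence of Model II become three distinct combinatorial properties. The lower bounds are specific to Model II. Rounding by majority, for example, has polynomially small $L^1$ error on suitable partitions (Lemma A.4).

Two points remain open. We have not matched the exponents of the logarithms in (5) and (6). We have also not decided which forests without an induced $4P_4$, beyond those contained in matchings, give polynomial rates.

## A Supplemental Materials

### A.1 Proof of Proposition 3.1

The upper bound follows the Grönwall argument of [S]. Graphon operators are contractions on every $L^p$, the filters are bounded on $[0,T]$, and $|\rho(x)|\le|x|$. Hence both solutions and all hidden signals are bounded in $L^\infty$. We also have
$$\|(T_W-T_{W_n})x\|_p\le\|W-W_n\|_p\|x\|_\infty.$$
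Replacing one factor $T_W$ by $T_{W_n}$ at a time gives
$$\|\Phi(W;X;h)-\Phi(W_n;X_n;h)\|_p\le C\big(\|X-X_n\|_p+\|W-W_n\|_p\big).$$
Since $W_n-W$ is $\{0,1\}$-valued, its $L^p$ norm is $e_n^{1/p}$. Grönwall's inequality gives (2).

The probe has solution $X(t)=\exp(tT_W)1$. As $W_n\ge W\ge0$, comparing the power series term by term gives $X_n(1)-X(1)\ge(T_{W_n}-T_W)1$. The right side has integral $e_n(W)$.

Let $M_n$ count the cells on which $W$ takes both values. Then $e_n(W)+e_n(1-W)=M_n/n^2$. Cells are connected, so $M_n\le\mathcal N_n$.

Conversely, $n$, $n+1$ and $2n+1$ are pairwise coprime, so a number in $(0,1)$ is a grid point for at most one of them. Each boundary point therefore lies in the relative interior of a cell of one of these three grids, and $W$ takes both values on that cell. Hence $\mathcal N_n\le4(M_n+M_{n+1}+M_{2n+1})$, and (3) follows. $\square$

### A.2 From Partitions to Labellings

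**Lemma A.1.** *Let $Q_1,Q_2,\dots$ be finite partitions and put $N_k=2^k\prod_{j\le k}\#Q_j$. There is a labelling such that, for all $k$ and $n$,*
$$e_n(W')\le\operatorname{exc}(W,Q_k)+\frac{2N_k}n,\qquad \frac{\mathcal N_n(W')}{n^2}\le\operatorname{mix}(W,Q_k)+\frac{2N_k}n.$$
*If $G$ oscillates by at most $\eta$ on each part of $Q_k$, then $\|G'-G'_n\|_2\le\eta+2\|G\|_\infty\sqrt{N_k/n}$.*

*Proof.* Let $P_k$ be the common refinement of $Q_1,\dots,Q_k$ and the dyadic partition of level $k$, with null parts discarded. Then $\#P_k\le N_k$. Refinement increases neither $\operatorname{exc}$ nor $\operatorname{mix}$.

Assign to the parts $A\in P_k$ half-open intervals $J_A$ of length $|A|$ that partition $I$ and are nested in the same way as the parts. Both sequences of partitions generate the Borel sets modulo null sets. So the correspondence extends to an isomorphism of measure algebras, which is induced by an invertible measure-preserving map $\phi$.

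Start from $W(\phi(u),\phi(v))$. Whenever $A\times B$ is a pure rectangle of some $P_k$, reset the function on all of $J_A\times J_B$ to its almost-everywhere value. These rectangles are nested or disjoint, so the prescriptions agree. They change only a null set. Call the result $W'$.

At most $N_k$ grid intervals contain a left endpoint of some $J_A$ with $A\in P_k$. The cells that involve them have total area at most $2N_k/n$. Every other cell lies in the interior of some $J_A\times J_B$. If that rectangle is pure, the cell contributes to neither $e_n$ nor $\mathcal N_n$. If it is mixed, the cell contributes to $e_n$ at most the measure of its zeros. This proves the first two bounds. The bound for $G'$ follows from the same division of the grid intervals. $\square$

**Corollary A.2.** *Suppose that for each $\epsilon\in(0,\frac12]$ there is a partition with $\operatorname{exc}\le\epsilon$ and at most $\epsilon^{-C}$ parts. Then for each bounded $G$, some labelling satisfies*
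$$e_n(W')+\|G'-G'_n\|_2\le C'n^{-c}\qquad(n\ge2).$$
*With $\exp(\epsilon^{-C})$ parts, the bound is $C'(\log n)^{-c}$. The constants depend only on $C$, $F$ and $\|G\|_\infty$. Both statements also hold with $\operatorname{mix}$ and $n^{-2}\mathcal N_n$ in place of $\operatorname{exc}$ and $e_n$.*

*Proof.* Split each part into at most $(3/\epsilon)^F$ pieces on which $G$ oscillates by $O(\epsilon)$, and increase $C$ accordingly. Apply Lemma A.1 with $Q_k$ the partition for $\epsilon_k$, chosen as follows.

- In the first case, $\epsilon_k=2^{-2^k}$. Then $N_k\le\epsilon_k^{-2C-1}$.
- In the second case, $\epsilon_k=2^{-k}$. Then $N_k\le\exp(\epsilon_k^{-C-1})$.

For large $n$, take the largest $k$ for which this bound on $N_k$ is at most $\sqrt n$. Since $\epsilon_{k+1}\ge\epsilon_k^2$, maximality gives $\epsilon_k=O(n^{-c})$ in the first case and $\epsilon_k=O((\log n)^{-c})$ in the second. $\square$

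*Proof of Proposition 3.2.* In any labelling, the $n$-grid corresponds to a partition of the original space into $n$ parts. A mixed cell meets the boundary and receives the value $1$ in Model II. This gives (4), and also the forward implication. Corollary A.2 gives the converse. $\square$

### A.3 Proof of Theorem 3.3

Call $(v_1,\dots,v_D)$ *shattered* if all $2^D$ sets
$$\{u:W(u,v_j)=\sigma_j\text{ for all }j\},\qquad\sigma\in\{0,1\}^D,$$
have positive measure. If $W$ is $H$-free and $H$ has $D$ columns, then by Fubini's theorem the shattered $D$-tuples form a null set.

**Lemma A.3.** *If $W$ is $H$-free for some $H$, then $\operatorname{mix}_n(W)\to0$.*

*Proof.* Let $\iota=\inf_P\operatorname{mix}(W,P)$, and choose a refining sequence $P_k$ with $\operatorname{mix}(W,P_k)\to\iota$. The unions $Z_k$ of their mixed rectangles decrease to a set $Z$ of measure $\iota$.

*Every pure rectangle meets $Z$ in a null set.* Indeed, if $A\times B$ is pure, refining $P_k$ by $A$ and $B$ gives $\iota\le|Z_k|-|Z\cap(A\times B)|$. Now let $k\to\infty$.

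Suppose $\iota>0$, and let $H$ have $D$ columns. Write $Z_u=\{v:(u,v)\in Z\}$. By the Lebesgue density theorem and Fubini's theorem, there are sets $A,B$ of positive measure with
$$|B\setminus Z_u|<2^{-D}|B|\qquad\text{for all }u\in A.$$

Let $A'\subset A$ have positive measure. Let $B'$ be the set of $v\in B$ for which $W(\cdot,v)$ is almost everywhere constant on $A'$. Then $A'\times B'$ is a union of two pure rectangles, so it meets $Z$ in a null set. Hence $|B'|<2^{-D}|B|$. Every other $v\in B$ splits $A'$ into two sets of positive measure.

Choose $v_1,\dots,v_D$ independently and uniformly in $B$. Suppose the first $j-1$ of them split $A$ into $2^{j-1}$ sets of positive measure. Then $v_j$ splits all of these sets with probability at least $1-2^{j-1-D}\ge\frac12$. So the tuple is shattered with positive probability, a contradiction. $\square$

*Proof of Theorem 3.3.* Under (1), every limit is $H$-free for some $H$. Lemmas A.3 and A.1 give a labelling with $\mathcal N_n=o(n^2)$, which proves (2).

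Under (2), $e_n\to0$, because $W_n-W$ vanishes outside the $\sqrt2/n$-neighbourhood of a closed null set. Also $G_n\to G$ in $L^2$ for every bounded $G$. Proposition 3.1 then gives (3).

Suppose (1) fails. A hereditary family of unbounded VC dimension contains all bipartite graphs, all co-bipartite graphs or all split graphs (Bousquet et al., 2015). Let $O\subset\mathbb R$ be open and dense with $|O|\le\eta\le\frac14$. On $R=[0,\frac12)\times[\frac12,1)$ put
$$W(u,v)=\mathbf 1_O(v-u), \tag{7}$$
and extend symmetrically. Make $W$ constant on each of the two diagonal blocks, with values chosen according to the case, so that $W$ is a limit of $\mathcal C$.

The rectangle $R$ has density at most $2\eta$. If $A\times B\subset R$ has positive measure, then, as in Steinhaus's theorem, $t\mapsto|(A+t)\cap B|$ is continuous and not identically zero. Its integral over $O$ is therefore positive, so $A\times B$ is not empty. Hence $\operatorname{exc}_n(W)\ge\frac12(1-2\eta)\ge\frac14$ for all $n$. The probe converges in no labelling, and (3) fails. $\square$

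### A.4 Uniform Rates

The next lemma is due to Lovász & Szegedy (2010). We include a proof to make the uniformity of the constant explicit.

**Lemma A.4.** *Let $W$ be $H$-free and $\epsilon\in(0,\frac12]$. There is a $\{0,1\}$-valued step function $U$, on a partition with at most $\epsilon^{-C_H}$ parts, such that $\|W-U\|_1\le\epsilon$.*

*Proof.* Let $H$ have $D$ columns. For almost every $(v_1,\dots,v_S)$, the Sauer–Shelah lemma shows that $(W(u,v_j))_{j\le S}$ takes at most $(S+1)^D$ values with positive probability when $u$ is uniform. Its entropy is thus at most $D\log_2(S+1)$.

Apply the chain rule and average over the $v_j$. For some $s<S$ and some $v_1,\dots,v_s$, the partition $P$ by the values $(W(u,v_j))_{j\le s}$ has at most $(S+1)^D$ non-null parts and satisfies
$$\int_I\sum_{A\in P}|A|\,\mathsf h(\theta_A(v))\,dv\le\eta:=\frac{D\log_2(S+1)}S.$$
Here $\theta_A(v)$ is the mean of $W(\cdot,v)$ on $A$, and $\mathsf h$ is the binary entropy.

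Let $E_1$ and $E_2$ average over $P$ in the first and second variable. Since $\mathsf h(\theta)\ge4\theta(1-\theta)$, we have $\|W-E_1W\|_1\le\eta/2$. By symmetry and contractivity, $\|W-E_1E_2W\|_1\le\eta$. Rounding by majority does not increase this error, because $\min(\theta,1-\theta)\le2\theta(1-\theta)$. Take $S$ of order $(D/\epsilon)^2$. $\square$

**Lemma A.5.** *Let $W$ be $H$-free and satisfy the empty rectangle condition with constant $\delta\le1$. For $\epsilon\in(0,\frac12]$, at most $\epsilon^{-C}$ empty rectangles cover $\{W=0\}$ up to measure $\epsilon$, where $C=C(H,\delta)$.*

*Proof.* Take $U$ from Lemma A.4 with error $\delta\epsilon/3$. Declare active the rectangles of its partition on which $U=0$. In each round, treat every active rectangle $A\times B$ of positive measure as follows.

- If its density exceeds $\delta$, abandon it.
- Otherwise, record an empty subrectangle $A'\times B'$ of relative measure at least $\delta$. Replace $A\times B$ by the active rectangles $(A\setminus A')\times B$ and $A'\times(B\setminus B')$.

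After $t=\lceil\delta^{-1}\log(3/\epsilon)\rceil$ rounds, the active area is at most $\epsilon/3$. The abandoned rectangles are disjoint, lie in $\{U=0\}$ and have density above $\delta$, so their area is at most $\epsilon/3$. The zeros of $W$ in $\{U=1\}$ have measure at most $\epsilon/3$. Each initial rectangle produces fewer than $2^t$ recorded ones. $\square$

*Proof of Theorem 3.4.* Assume (1). Example (7) with $\eta\le\delta/2$ shows that $\mathcal C$ has bounded VC dimension, so Lemma A.5 applies to all limits with the same constant. The sides of its rectangles generate a partition with at most $4^{\epsilon^{-C}}$ parts and $\operatorname{exc}\le\epsilon$. Corollary A.2 and Proposition 3.1 give (2). Clearly (2) implies (3).

Assume (3). Let $A\times B$ have density at most $\frac12$ in a limit $W$. Let $\lambda_A,\lambda_B$ be the uniform probability measures on $A,B$, and put $\mu=\frac12(\lambda_A+\lambda_B)$. As $\mu$ is absolutely continuous, $W$ on $(I,\mu)$ is isomorphic to a limit of $\mathcal C$. By (3) and Proposition 3.1, it has a partition into $n$ parts with $\operatorname{exc}\le\frac1{16}$ relative to $\mu$.

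Since $\lambda_A\times\lambda_B\le4\,\mu\times\mu$, the zeros in mixed rectangles have $\lambda_A\times\lambda_B$-measure at most $\frac14$. The empty rectangles of the partition therefore carry $\lambda_A\times\lambda_B$-measure at least $\frac14$. One of them carries at least $1/(4n^2)$. Its intersection with $A\times B$ proves (1) with $\delta=1/(4n^2)$. $\square$

### A.5 Random Lifts

An *$N$-lift* of a graph $B$ replaces each vertex by a fibre of $N$ vertices, and each edge by a perfect matching between the two fibres.

**Lemma A.6.** *Let $B$ have $m$ vertices and $dm>0$ edges, and let $n\ge1$. There is a lift $\Gamma$ of $B$ with the following property. If a graphon $W$ agrees with the equal-mass block graphon of $\Gamma$ on all pairs of fibres adjacent in $B$, then*
$$\operatorname{exc}_n(W)\ge\frac d{6m}\,n^{-1/d}.$$

*Proof.* Put $\theta=\frac16n^{-1/d}$ and take $N\ge\max(n^2,2/\theta)$. Choose the matchings independently and uniformly.

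Fix an $n$-colouring of the $Nm$ vertices and, for each edge $ij$ of $B$, a set of allowed colour pairs. Let $\theta_{ij}$ be the fraction of vertex pairs between the two fibres whose colours are allowed. The number of perfect matchings that use only allowed pairs is at most the product of the $N$ row counts. By the AM–GM inequality this is at most $(\theta_{ij}N)^N$. So the random matching uses only allowed pairs with probability at most $(\mathrm e\,\theta_{ij})^N$.

If the mean of the $\theta_{ij}$ is at most $\theta$, all matchings do so with probability at most $(\mathrm e\,\theta)^{Ndm}$, again by AM–GM. The number of colourings and allowed sets is
$$n^{Nm}2^{n^2dm}\le(2n^{1/d})^{Ndm}.$$
Since $2\mathrm e/6<1$, some lift $\Gamma$ has the following property: whenever the colours of all its edges are allowed, the mean of the $\theta_{ij}$ exceeds $\theta$.

Now let $P$ have at most $n$ parts, and let $\Omega$ be the union of its non-empty rectangles. Choose an independent uniform point in each interval $J_x$, and colour $x$ by the part containing that point. Allow the colour pairs whose rectangles lie in $\Omega$.

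Almost surely, the colour of each $x$ meets $J_x$ in positive measure, so all edges of $\Gamma$ are allowed. Taking expectations, $\Omega$ covers at least a fraction $\theta$ of the union of the adjacent fibre pairs. That union has area $2d/m$, and $W=1$ on a fraction $1/N\le\theta/2$ of it. Hence $\operatorname{exc}(W,P)\ge d\theta/m$. $\square$

We combine such graphs through a restriction inequality. If $W|_S$ is the restriction to $S\times S$ with normalized measure, then
$$\operatorname{exc}_n(W)\ge|S|^2\operatorname{exc}_n(W|_S), \tag{8}$$
because a rectangle that contains a mixed rectangle is mixed.

*Proof of Theorem 3.5.* **Construction.** Let $B_s$ have vertices $(\sigma,p,q)$, where $\sigma=\pm1$, $p\in[s]$ and $q$ is an integer. We take $q\in[s^2]$ when $\sigma=1$, and $-s^2<q\le s^2$ when $\sigma=-1$. Join two vertices when
$$\sigma+\sigma'=0\qquad\text{and}\qquad q+q'=pp'.$$
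This is a standard point–line incidence graph with $3s^3$ vertices and $s^4$ edges. Two distinct vertices have at most one common neighbour.

For $s=2,4,8,\dots$, let $\Gamma_s$ be the lift given by Lemma A.6 with $n=2^s$. Here $d=s/3$, so the lemma gives the bound $1/(432s^2)$. Let $B$ and $\Gamma$ be the disjoint unions of the $B_s$ and of the $\Gamma_s$. Spread the mass $(\sqrt2-1)s^{-1/2}$ evenly over $\Gamma_s$, and let $W$ be the block graphon.

Given $n\ge2$, choose $s$ between $\log_2n$ and $2\log_2n$. Then (8) gives (6), and (4) gives $b^*(W)=2$.

**Pure rectangles.** A rectangle induces probability measures $\mu,\nu$ on $V(\Gamma)$. It suffices to find vertex sets $S,S'$ with constant adjacency on $S\times S'$ and $\mu(S)\nu(S')\ge\delta$.

We use the following theorem of Alon et al. (2005). Any two finite multisets in $\mathbb R^r$ have sub-multisets, each of proportion at least $2^{-r-1}$, between which the inner products are all nonnegative or all negative.

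Adjacency in $B$ is the condition
$$-(s-s')^2-(\sigma+\sigma')^2-(q+q'-pp')^2\ge0.$$
The left side is an inner product of two vectors of fixed dimension, one depending on each vertex. Project $\mu$ and $\nu$ to $V(B)$. Each projection dominates half of a finitely supported probability measure with rational weights. Hence there are $S_0,S_0'\subset V(B)$, of projected measures at least $2^{-r-2}$, with constant adjacency between them.

If there are no edges between them, their preimages in $\Gamma$ suffice. Otherwise one of the two sets is a single vertex, because $B$ has no four-cycle. Say $S_0=\{a\}$. Restrict $\mu,\nu$ to the preimages and renormalize. Each vertex $y$ over $S_0'$ has exactly one neighbour $g(y)$ over $a$. Let $\nu'$ be the image of $\nu$ under $g$.

If some $x$ has $\mu(x)\ge\frac12$ and $\nu'(x)\ge\frac12$, take $\{x\}\times g^{-1}(x)$. Otherwise $\sum_x\mu(x)\nu'(x)\le\frac12$. This is clear if all $\mu(x)<\frac12$. If $\mu(x)\ge\frac12>\nu'(x)$ for some $x$, the sum is at most
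$$\mu(x)\nu'(x)+(1-\mu(x))(1-\nu'(x))\le\tfrac12.$$
For a uniformly random subset $S$ of the fibre over $a$, the set $S\times g^{-1}(S^c)$ contains no edge. Its expected measure is $\frac14\big(1-\sum_x\mu(x)\nu'(x)\big)\ge\frac18$. $\square$

### A.6 Proof of Theorem 3.6

**Part 1.** We use the construction of Erdős (1959). Let $H$ have $g$ vertices. Fix $n$, and put $\eta=1/(24n)$ and $d=8/\eta^2$.

In the random graph $G(N,d/N)$, the probability that some two disjoint sets of size at least $\eta N/2$ have no edge between them is at most $4^N\mathrm e^{-2N}$. The expected number of cycles of length at most $g$ is bounded as $N\to\infty$. Deleting a vertex from each such cycle gives an arbitrarily large graph on $M\ge N/2$ vertices, of girth greater than $g$, in which any two disjoint sets of size at least $\eta M$ are joined by an edge.

Consider its equal-mass block graphon and a partition into at most $n$ parts. A part of measure at least $3\eta$ meets at least $3\eta M$ vertex intervals in positive measure. So the product of two such parts, distinct or not, is never empty. These products have area at least $(7/8)^2>\frac34$. The graph is triangle-free, so $\int W\le\frac12$ by Mantel's theorem. Hence $\operatorname{exc}_n\ge\frac14$.

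Choose increasing $n_j$ with $r_n\le4^{-j-1}$ for $n\ge n_j$. Take the disjoint union, over $j\ge1$, of the graphs built for $n_{j+1}$, with masses $2^{-j}$. By (8), $\operatorname{exc}_n\ge r_n$ whenever $n_j\le n\le n_{j+1}$.

Since $H$ is twin-free, a copy of $H$ would place its rows at distinct vertices and its columns at distinct vertices. A cycle of $H$ would then give a closed non-backtracking walk of length at most $g$. This contradicts the girth, so the graphon is $H$-free.

**Part 2.** We use the following case of the theorem of Scott, Seymour & Spirkl (2023). For each tree $H'$ there is $\delta_0>0$ such that every bipartite graph of density at most $\frac12$ with no induced $H'$ has subsets of its two sides, each of proportion at least $\delta_0$, with no edge between them.

Extend $H$ to a tree $H'$ that contains it as a submatrix. An $H$-free graphon is free of $H'$ and, by symmetry, of its transpose.

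Take a rectangle of density at most $\frac14$. Identify each side with $I$ by a normalized measure isomorphism, which gives a function $U:I^2\to\{0,1\}$. Choose independent uniform points $u_i,v_i$ in the $i$th interval of the $N$-grid. Let $U_N$ be the step function with values $U(u_i,v_j)$.

Almost surely this bipartite graph has no induced $H'$. Moreover, $\mathbb E\|U_N-U\|_1$ is at most twice the $L^1$ distance from $U$ to its cell averages, which tends to zero. Choose realizations with $U_N\to U$ in $L^1$.

For large $N$, the theorem gives indicator functions $f_N,g_N$, with integrals at least $\delta_0$, such that $\int U_N\,(f_N\otimes g_N)=0$. Pass to weak limits $f,g$ in $L^2(I)$. Then $f_N\otimes g_N\to f\otimes g$ weakly, so $\int U\,(f\otimes g)=0$. As $0\le f,g\le1$, the empty rectangle $\{f>0\}\times\{g>0\}$ has measure at least $\delta_0^2$. Theorem 3.4 now applies.

**Part 3.** Take the graphon of A.5 and reset it to $1$ on all pairs of fibres that are not adjacent in $B$, including equal fibres. Lemma A.6 still gives (6). It suffices to show that this graphon is $4P_4$-free.

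Suppose there is a copy of $4P_4$. Let $R_i$ and $C_i$ be the sets of vertices of $B$ under the rows and the columns of its $i$th block. Zeros occur only between adjacent fibres, so $R_i$ is completely joined to $C_j$ in $B$ whenever $i\ne j$. As $B$ has no four-cycle, one of $R_1\cup R_2$ and $C_3\cup C_4$ is a single vertex. By symmetry, assume $R_1=R_2=\{a\}$.

Then $C_1$ is joined to $a$, so each column of the first block has exactly one neighbour in the fibre over $a$. One of these columns is adjacent to both rows of the block. The two rows therefore lie at the same vertex of $\Gamma$. This is impossible, since they differ in the other column.

**Part 4.** Let $H$ be the $k\times k$ identity matrix. By the proof of part 2, Lemma A.5 applies and gives $M\le\epsilon^{-C}$ empty rectangles. For a set $S$, put
$$S^\perp=\{u:W(u,\cdot)=0\text{ almost everywhere on }S\}.$$
Replace each rectangle $A\times B$ by $B^\perp\times B^{\perp\perp}$, which is empty and contains it up to a null set. The sides are now $2M$ sets $S_i^\perp$ with $|S_i|>0$. We bound the number of non-null parts that they generate.

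Choose an independent uniform point in each such part, and call these points rows. For each $i$, choose an infinite sequence of independent uniform points of $S_i$, and call these columns. Almost surely the resulting matrix has no copy of $H$, and a row lies outside $S_i^\perp$ exactly when it has a $1$ in some column of the $i$th sequence.

For each $i$, take a minimal set of columns of the $i$th sequence that covers these rows. Each chosen column has a private row, so fewer than $k$ are chosen. Altogether, at most $2kM$ columns distinguish all the rows. No $k$ of them are shattered, so by the Sauer–Shelah lemma there are at most $(2kM+1)^k$ rows.

The generated partition thus has polynomial size and $\operatorname{exc}\le\epsilon$. Corollary A.2 and Proposition 3.1 finish the proof. $\square$

### A.7 Proof of Theorem 3.7

**Lemma A.7.** *Let $\Gamma$ be as in Theorem 3.7. There are integers $a<r$, with $a/r$ arbitrarily close to $1/\gamma$, and $r$ partitions of $V(\Gamma)$ into pieces of bounded size, such that each edge lies inside a piece in at least $a$ of the partitions.*

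*Proof.* Take positive integers with $p/q\ge\gamma$. By Hall's theorem, we can assign $q$ copies of each edge to its endpoints so that each vertex receives at most $p$ copies. This defines a bipartite multigraph between edges and vertices, of maximum degree at most $p$. By König's theorem it has a proper edge colouring with $p$ colours. Both theorems extend to locally finite countable graphs by compactness.

Each colour gives a subgraph of $\Gamma$ whose edges are assigned injectively to endpoints. Each of its components therefore has at most one cycle. Every edge of $\Gamma$ lies in $q$ of these subgraphs.

In each component, set aside one edge of the cycle, if there is one, and root the remaining tree. For each residue modulo $\ell$, delete the tree edges whose depth has that residue, and restore the edge set aside. The resulting components have at most $2\Delta^\ell$ vertices. This gives $r=p\ell$ partitions with $a=q(\ell-1)$. Let $p/q\to\gamma$ and $\ell\to\infty$. $\square$

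*Proof of the upper bound.* Fix such partitions, with pieces of size at most $S$, and put $\alpha=a/r$. Give each piece of each partition an independent infinite string of fair bits.

At level $k$, put $n=2^{kr}$. The *code* of a vertex is the $r$-tuple formed by the first $k$ bits of each of its pieces. Call two codes *close* if at least $a$ of their $r$ entries agree. Adjacent vertices have close codes, and each code is close to at most $2^rn^{1-\alpha}$ codes.

Call $x$ *heavy* if $m_x>1/n$, and *light* otherwise. Let $P_k$ consist of the heavy singletons and the classes of light vertices with equal code. It has at most $2n$ parts, and $P_{k+1}$ refines $P_k$.

Order $V(\Gamma)$ so that every part of every $P_k$ is consecutive, and lay out the intervals $J_x$ in that order. This defines a labelling $W'$. Each part $A$ lies in a closed interval $\bar J_A$ whose length is its mass $m(A)$.

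The boundary of $W'^+$ is covered by two kinds of sets.

- The boundaries of $J_x\times J_y$, for adjacent heavy $x,y$. Each meets at most $6n(m_x+m_y)$ cells, so together they meet at most $12\Delta n$.
- The rectangles $\bar J_A\times\bar J_B$, where $A$ and $B$ have close codes and at least one of them is light.

The second kind meets at most
$$2\sum_A\ \sum_{B\text{ light, close to }A}\big(n\,m(A)+2\big)\big(n\,m(B)+2\big)\le O(n^{2-\alpha})+6n^2Y_k$$
cells, where
$$Y_k=\sum_x\sum_{y\text{ light}}m_xm_y\,\mathbf 1[x\text{ and }y\text{ have close codes}].$$
To see this, note first that $\sum_A(n\,m(A)+2)\le5n$, so the constant in the second bracket contributes $O(n^{2-\alpha})$. For light $A$, the constant in the first bracket contributes the same order, because each $B$ is close to at most $2^rn^{1-\alpha}$ light parts. For heavy $A$, we use $n\,m(A)+2\le3n\,m(A)$.

If $x$ and $y$ share no piece, their codes are independent and uniform. The light vertices that share a piece with a given $x$ have total mass at most $rS/n$. Hence
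$$\mathbb EY_k\le2^rn^{-\alpha}+rS/n.$$
It follows that $\sum_kk^{-2}2^{ka}Y_k$ is finite almost surely. For such a choice of bits, $\mathcal N_n(W')=O(k^2n^{2-\alpha})$ along $n=2^{kr}$. A geometric sequence of scales determines the upper box-counting dimension, so $b(W')\le2-\alpha$. Letting $\alpha\to1/\gamma$ proves the bound.

*Proof of equality.* For $j\ge1$, take a $\Delta$-regular graph of girth at least $g=j+4$, which exists by the Erdős–Sachs theorem. Delete edges one at a time until its maximum density is at most $\gamma$.

If no deletion is needed, then $\gamma=\Delta/2$, and we let $B_j$ be the whole graph. Otherwise, just before the last deletion, some subgraph had $v$ vertices and more than $\gamma v$ edges. It contained a cycle, so $v\ge g$. Let $B_j$ be what remains of it. In both cases $B_j$ has maximum density at most $\gamma$, and it has $d_j\in[\gamma-1/g,\gamma]$ edges per vertex.

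A lift has the same maximum degree as its base and no smaller girth. It also keeps the density bound. Indeed, a set with $s_i$ vertices in fibre $i$ spans at most
$$\sum_{ii'\in E(B_j)}\min(s_i,s_{i'})=\sum_{t\ge1}\#E\big(B_j[\{i:s_i\ge t\}]\big)\le\gamma\sum_is_i$$
edges.

Choose $n_j\ge j$ so large that $4^{-j}d_j/(6\,\#V(B_j))\ge n_j^{-1/j}$. Take the disjoint union of the lifts that Lemma A.6 gives for $(B_j,n_j)$, with masses $2^{-j}$. By (8), its block graphon satisfies
$$\operatorname{exc}_{n_j}(W)\ge n_j^{-1/d_j-1/j}.$$
Since $d_j\to\gamma$, inequality (4) gives $b(W')\ge2-1/\gamma$ for every labelling $W'$. $\square$
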